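# Mining reactive data streams for frequent patterns: how small can the support bias be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laur, Nock, Symphor and Poncelet obtain perfect precision or perfect recall on a window of $m$ transactions by biasing the support threshold by about $\sqrt{\ln N/(2m)}$, where $N$ is the number of candidate patterns. We ask how far this bias can be reduced when the distribution drifts in reaction to earlier data, by at most $V$ in total variation over the window. Consider a fixed family of $N\le 2^h$ candidates of VC dimension at most $d$, with $2\le d\le h\le m$, and put $L=\ln(e+h/(d(1+V)))$. At constant risk, a bias of order $\sqrt{\min\{h,\,d+dVL\}/m}$ suffices. When $d\ge L$, we construct a family and two indistinguishable streams on which no technique does better at threshold $1/2$. When $d<L$, the worst-case order is obtained by replacing $L$ with $d$, up to a factor $\ln(eL)$.

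*Keywords:* Data streams; Distribution drift; Precision; Recall; VC dimension; Lower bounds

## 1. Introduction

Click streams, fraud detection and intrusion detection are standard applications of stream mining. In all three, the data act on their own source: popular pages get recommended, and attackers repeat what has worked. We call a drift *reactive* when the next distribution may depend on the transactions already drawn.

Laur, Nock, Symphor and Poncelet [1] mine a stream at support $\theta\pm\varepsilon$, with $\varepsilon=\sqrt{\ln(N/\delta)/(2m)}$, to make precision or recall equal to one with probability $1-\delta$. Their near-optimality proof uses a domain with two patterns, so it says nothing about the term $\ln N$. For independent transactions, that term has since been replaced by the VC dimension $d$ or by Rademacher averages [2–4].

Section 3.4 of [1] also applies the method under drift, with the average support over a moving window as the target. For a family fixed in advance, this guarantee survives reactive drift, by Azuma's inequality. VC bounds do not survive unrestricted reactive drift [5]. This leaves the question of how much of $\ln N$ is needed when the drift is reactive but slow.

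We answer it up to constants when $d\ge L$, and up to a factor $\ln(eL)$ in the bias otherwise. For example, let the total drift be $V=1$, and let $h=\log_2N\le m$ satisfy $\ln h\le d\le\sqrt h$. Then $\ln N$ can be replaced by $d\ln\ln N$, and in the worst case by nothing of smaller order.

Section 2 sets up the problem. Section 3 gives the bounds, Section 4 compares them with earlier work, and Section 5 concludes. The two longer proofs are in the Appendices.

## 2. Problem statement

Let $X$ be a finite domain ordered by generalization, such as a set of itemsets ordered by inclusion. Let $\mathcal C\subseteq X$ be a family of $N$ *candidates*, fixed before the window is drawn. It plays the role of the set $S^*$ of [1]. A candidate $T$ defines the function $f_T(x)=\mathbf 1[T\le x]$. The VC dimension of $\mathcal C$ is that of $F=\{f_T:T\in\mathcal C\}$.

The window is $S=(x_1,\dots,x_m)$. Let $D_t$ be the law of $x_t$ given the past of the source. This past contains $x_1,\dots,x_{t-1}$, and may contain variables hidden from the miner. The *observed support* and the *true support* are
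$$\rho_S(T)=\frac1m\sum_{t}f_T(x_t),\qquad \bar\rho(T)=\frac1m\sum_t D_tf_T,$$
where $Df$ is the mean of $f$ under $D$. The true support is the moving average of [1]. A candidate is *frequent* if $\bar\rho(T)\ge\theta$.

A technique reads $S$ and returns a set of candidates. We write $\mathtt P=1$ if it returns no infrequent candidate, and $\mathtt R=1$ if it misses no frequent one. As in [1], there are two requirements:

(a) the equality chosen by the user holds with probability at least $1-\delta$;

(b) errors of the other kind only affect candidates whose true support is close to $\theta$.

We look for the smallest distance achievable in (b).

## 3. Our approach

Write $\|\cdot\|$ for the total variation distance. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

**Definition 1.** A stream has *drift at most $V$* if $\sum_{t=2}^m\|D_t-D_{t-1}\|\le V$ almost surely. It is *deterministic* if each $D_t$ is a function of $x_1,\dots,x_{t-1}$.

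Throughout, $d$ and $m$ are integers, $2\le d\le h\le m$, $V\ge0$, and
$$L=\ln\Big(e+\frac{h}{d(1+V)}\Big).$$

### 3.1. Covers under reactive drift

Put $\Gamma=\max_{T\in\mathcal C}|\rho_S(T)-\bar\rho(T)|$. If $\Gamma\le\varepsilon$, then $\mathcal C$ is both a sup- and an inf-$(\theta,\varepsilon)$-cover in the sense of [1], for every $\theta$. Mining at $\theta+\varepsilon$ gives $\mathtt P=1$, and mining at $\theta-\varepsilon$ gives $\mathtt R=1$. In both cases, all errors concern true supports within $2\varepsilon$ of $\theta$.

It is enough to bound an expectation.

**Lemma 1.** *Suppose that $\mathbb E\Gamma\le\varepsilon_0$ for every deterministic stream of drift at most $V$. Then every stream of drift at most $V$ satisfies $\Gamma\le\varepsilon_0+\sqrt{\ln(1/\delta)/(2m)}$ with probability at least $1-\delta$.*

**Proof.** For $z\in\mathbb R^F$, a distribution $D$ and a budget $v\in[0,V]$, put $U_m(z,D,v)=\max_f|z_f|$ and
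$$U_{t-1}(z,D,v)=\max_{\|D'-D\|\le v}\ \mathbb E_{x\sim D'}\,U_t\big(z+(f(x)-D'f)_f,\ D',\ v-\|D'-D\|\big).$$
By backward induction and compactness, these functions are upper semicontinuous and the maxima are attained. They are also 1-Lipschitz in $z$ for the maximum norm. The maximizers define a deterministic stream, so $U_0(0,D,V)\le m\varepsilon_0$ for all $D$.

Along any stream, set $D_0=D_1$ and evaluate $U_t$ at the accumulated deviations, $D_t$ and the remaining budget. This gives a supermartingale that ends at $m\Gamma$. Given the past, its next value is a function of $x_t$ that ranges in an interval of length 1. The Azuma–Hoeffding inequality concludes the proof. □

### 3.2. Finding $\varepsilon$

**Theorem 1.** *Let $\mathcal C$ have VC dimension at most $d$. Assume either that $N\le2^h$, or that $h=m$ and $N$ is arbitrary. For every stream of drift at most $V$, with probability at least $1-\delta$,*
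$$\Gamma\le C\sqrt{\frac{\min\{h,\ d+dVL\}}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

A better bound holds in small dimension. Its proof is in Appendix B.

**Theorem 2.** *Theorem 1 remains true with $dVL$ replaced by $d^2V\ln^2(eL)$.*

We use two classical facts [6, Sections 2.2 and 2.6].

* *Haussler's bound.* For a measure $\nu$ of total mass $M$ and $0<u\le\sqrt M$, the covering number of $F$ in $L^2(\nu)$ satisfies $\ln\mathcal N(u)\le Cd\ln(e\sqrt M/u)$.
* *Dudley's bound.* If a process $W$ has sub-Gaussian increments for a pseudometric, the expected maximum of $|W(f)-W(g)|$ over pairs at distance at most $r$ is at most $C\int_0^r\sqrt{\ln\mathcal N(u)}\,du$.

Let $\Omega=X\times[0,1]$, and let $\lambda$ be the product of counting and Lebesgue measure. Functions on $X$ are also viewed as functions on $\Omega$. Consider draws $y_1,y_2,\dots$ such that, given the earlier draws, $y_t$ is uniform on a set $R_t$ with $\lambda(R_t)=1$. Both $R_t$ and a flag $e_t\in\{0,1\}$ are functions of the earlier draws. Put
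$$\xi_t(g)=e_t\Big(g(y_t)-\int_{R_t}g\,d\lambda\Big).$$
The next lemma is a weighted, Poisson form of the coupling of [7], combined with the sequential symmetrization of [8].

**Lemma 2.** *For bounded nonrandom functions $w_1,\dots,w_n$ on $\Omega$,*
$$\mathbb E\max_{f\in F}\Big|\sum_t\xi_t(w_tf)\Big|\le C\Big(d\sum_t\int w_t^2\,d\lambda\Big)^{1/2}.$$

**Proof.** For each $t$, take a fair sign $\zeta_t$ and two Poisson processes $\Pi_t^\pm$ on $\Omega\times[0,\infty)$ of intensity $\lambda\otimes\mathrm{Leb}$, all independent. Call the last coordinate the arrival time. Let $y_t^\pm$ be the location of the first arrival of $\Pi_t^\pm$ in $R_t$, and realize the draws as $y_t=y_t^{\zeta_t}$. Let $\chi_t$ indicate that both arrivals occur by time 1.

Given the whole sequence $(y_t)$, the unused point $y_t^{-\zeta_t}$ is uniform on $R_t$, and $\chi_t$ is independent of it, with mean $(1-1/e)^2$. So the sum in the lemma is $(1-1/e)^{-2}$ times the conditional expectation of
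$$W(f)=\sum_t\zeta_te_t\chi_t\big((w_tf)(y_t^+)-(w_tf)(y_t^-)\big).$$
By Jensen's inequality, it suffices to bound $\mathbb E\max_f|W(f)|$.

Condition on all the Poisson processes. Let $P_t$ be the multiset of locations of the points of $\Pi_t^+$ and $\Pi_t^-$ that arrive by time 1. In $W(f)-W(g)$, the coefficient of $\zeta_t$ depends only on earlier signs, and its square is at most $2\sum_{y\in P_t}w_t(y)^2(f-g)^2(y)$.

By Azuma's inequality, $W$ has sub-Gaussian increments in $L^2(\nu)$, where $\nu$ puts mass $w_t(y)^2$ on each $y\in P_t$, for each $t$. Add the zero function to $F$. The two classical facts give the bound $C\sqrt{dM}$, where $M$ is the total mass of $\nu$. Finally, $\mathbb EM=2\sum_t\int w_t^2\,d\lambda$. □

Lemma 2 needs weights that are known in advance, whereas a reactive stream keeps moving its mass to new places. We therefore sort the mass by its date of appearance.

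**Layers.** Fix a deterministic stream, and assume $V>0$ and $d(1+V)\le h$. Put $\Delta=V/m$.

Between consecutive distributions, insert equally spaced mixtures of the two, so that each step has size at most $\Delta$. At most $m$ insertions are needed. Original steps have $e_t=1$. Inserted steps have $e_t=0$, and their draws are ignored. Take $R_t=\{(x,u):u<D_t(x)\}$, so that $m\Gamma=\max_f|\sum_t\xi_t(f)|$.

Cut the steps into *epochs* of length $n=\lceil m/(1+V)\rceil$. After padding with ignored steps, we may take $\lceil 2m/n\rceil\le3(1+V)$ epochs, and at most $3m$ steps in all. Within an epoch, number the steps from 1 to $n$ and define the *layers*
$$E_b=R_b\setminus(R_1\cup\dots\cup R_{b-1}).$$
They are disjoint, $E_b$ is known before step $b$, and $\lambda(E_b)\le\Delta$ for $b\ge2$. Moreover, $\xi_t(f)=\sum_{b\le t}\xi_t(f\mathbf 1_{E_b})$.

By the *cost* of a sum of such terms we mean the expected maximum over $f$ of its absolute value. Apply Lemma 2 at the start of each epoch with $w_t=\mathbf 1_{E_1}$. The terms with $b=1$ have total cost at most
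$$C(1+V)\sqrt{dn}\le C\sqrt{d(1+V)m}.\tag{1}$$
For $2\le b\le t$, call $t-b+1$ the *age* of the pair $(b,t)$. Put $a_0=\max\{md/h,\sqrt{d/\Delta}\}$.

**Lemma 3.** *Let $r\ge1$, and let $Q$ be a nonrandom set of pairs of age at most $ra_0$. Summed over all epochs, the terms $\xi_t(f\mathbf 1_{E_b})$ with $(b,t)\in Q$ have cost at most $C\sqrt{mdV\ln(er)}$.*

**Proof.** Take first the pairs of age at most $a_0$. At each step their layers have total measure at most $\Delta a_0$. For each $f$, these pairs thus give a sum of centered indicators whose conditional means add up to at most $\mu=Va_0$.

Their cost is at most $2\mu$, by counting all the draws in these layers. Also, the exponential moments of order $\pm\kappa$ are at most $e^{\kappa^2\mu}$ for $0<\kappa\le1$, so the cost is at most $\ln(2N)/\kappa+\kappa\mu$. Together these give
$$2\sqrt{\mu\min\{\mu,\ln(2N)\}}.$$
If $a_0=\sqrt{d/\Delta}$, then $\mu=\sqrt{mdV}$. Otherwise $\mu=mdV/h\le m$, and the minimum is at most $2h$. In both cases the cost is at most $C\sqrt{mdV}$.

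Let $Q'$ consist of the remaining pairs. Share each pair $(b,t)$ equally among the $t-b+1$ dates $s\in[b,t]$. Date $s$ receives
$$Z_s(f)=\sum_{t\ge s}\xi_t(w_{s,t}f),\qquad w_{s,t}=\sum_{b\le s:\ (b,t)\in Q'}\frac{\mathbf 1_{E_b}}{t-b+1}.$$
All the weights $w_{s,t}$ are known before step $s$. At most $a$ pairs of age $a$ satisfy $b\le s\le t$, so
$$\sum_t\int w_{s,t}^2\,d\lambda\le\Delta\sum_{a_0<a\le ra_0}\frac{a}{a^2}\le\Delta\ln(er).$$
Lemma 2, applied conditionally on the draws before $s$, bounds the cost of $Z_s$ by $C\sqrt{d\Delta\ln(er)}$. There are at most $3m$ dates. □

**Proof of Theorem 1.** By Lemma 1, we only need to bound $\mathbb E\Gamma$ for deterministic streams. The bound $C\sqrt{h/m}$ follows from Azuma's inequality and a union bound when $N\le2^h$, and is trivial when $h=m$. This settles the case $d(1+V)>h$. If $V=0$, apply Lemma 2 with $w_t=\mathbf 1_{R_1}$.

Otherwise take $r=2h/(d(1+V))$. Every age is at most $n\le ra_0$, and $\ln(er)\le3L$. Add (1) to the bound of Lemma 3 and divide by $m$. □

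### 3.3. Near optimality

The lower bound applies to every technique, whether or not it thresholds observed supports. It holds even when the drift is spread evenly over the window.

**Theorem 3.** *For all $2\le d\le h\le m$ and $V\ge0$, put*
$$\varepsilon=c\sqrt{\frac{\min\{h,\ d+dV\min(d,L)\}}{m}}.$$
*There are a domain of itemsets, a family $\mathcal C$ of at most $2^h$ candidates with VC dimension at most $d$, and two streams $\mathbb P_+$ and $\mathbb P_-$, each with a random candidate $T^*$, such that:*

1. *in both streams, $\|D_t-D_{t-1}\|\le V/m$ at every step;*
2. *the pair $(S,T^*)$ has the same law in both streams;*
3. *$\mathbb P_+(\bar\rho(T^*)\ge\frac12+\varepsilon)\ge0.95$ and $\mathbb P_-(\bar\rho(T^*)\le\frac12-\varepsilon)\ge0.95$.*

The proof is in Appendix A. Informally, the source introduces new transactions and plants on them a bias too faint to be identified. It later keeps alive only the patterns that the bias favored (in $\mathbb P_+$) or only those it disfavored (in $\mathbb P_-$). The same transactions are reused at many time scales. All scales contribute equally to the error, while the drift is paid essentially once.

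**Corollary 1.** *Take this domain and $\theta=1/2$. If a possibly randomized technique has $\mathtt P=1$ with probability at least $1-\delta$ under $\mathbb P_-$, then under $\mathbb P_+$ it misses a candidate of true support at least $\theta+\varepsilon$ with probability at least $0.9-\delta$. The symmetric statement holds for $\mathtt R=1$.*

**Proof.** Under $\mathbb P_-$, the technique returns $T^*$ with probability at most $\delta+0.05$. By item 2, this probability is the same under $\mathbb P_+$. Now use item 3. For recall, exchange the two streams and consider the event that $T^*$ is not returned. □

In [1], precision and recall weight each pattern by its probability. In our streams every candidate has positive probability at every step, so the corollary also applies to those weighted criteria.

### 3.4. Discussion

At constant risk, Theorems 1 and 3 match when $d\ge L$. This is a mild condition, since $L\le\ln(e+h)$ is doubly logarithmic in the number of candidates allowed. When $d<L$, Theorems 2 and 3 differ by a factor at most $C\ln(eL)$.

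*Long windows.* Fix a drift $\Delta\le1/(2d)$ per step, let $m\ge1/\Delta$, and put no limit on $N$. Then $L$ has order $\ln(1/(d\Delta))$, and the worst-case bias no longer decreases with $m$. If $d\ge\ln(1/(d\Delta))$, its order is
$$\sqrt{d\Delta\ln\frac1{d\Delta}}.\tag{2}$$
For smaller $d$, it lies between $cd\sqrt\Delta$ and $Cd\sqrt\Delta\,\ln\ln(1/\Delta)$. In that range the bias is essentially linear in the VC dimension, unlike the usual $\sqrt d$.

*Gradual and abrupt drift.* Suppose that the distribution changes only at $V$ fixed dates, possibly in reaction to the data. Adding the VC bounds of the $V+1$ segments gives a bias $C\sqrt{d(1+V)/m}$. For $V\ge1$ and $d(1+V)\le h$, Theorem 3 shows that spending the same drift gradually is worse, by a factor of order at least $\sqrt{\min(d,L)}$.

## 4. Related works

The VC and Rademacher bounds for pattern mining [2–4] assume independent transactions. By the usual symmetrization, the rate $\sqrt{d/m}$ extends to any drift fixed in advance. Theorem 3 shows that it fails for reactive drift, even when $V$ is a constant.

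Under unrestricted adversaries, uniform laws of large numbers are governed by the Littlestone dimension [5], which is at most $\log_2N$. These bounds do not improve when the drift is slow.

Work on learning under slow drift [9,10] compares a block of $n$ steps with a single distribution, at a cost $\sqrt{d/n}+n\Delta$. Applied block by block to our problem, this gives $(d\Delta)^{1/3}$ for long windows. We know of no better earlier bound that is free of $N$ and of the Littlestone dimension. Theorem 1 improves it to (2).

The closest work is that of Wu, Grama and Szpankowski [11], on online learning when the conditional distribution takes at most $K$ adaptively chosen values. In suitable ranges they prove regret bounds $O(\sqrt{Kdm\log m})$ and $\Omega(\sqrt{Kdm})$. Our use of successive epochs in the lower bound follows the same idea as their Littlestone forests. A slowly drifting stream may use $m$ different distributions, so their upper bound does not apply here. Their lower bound corresponds to the term $dV$, without the factor $\min(d,L)$.

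Smoothed adversaries [7,8] and their generalizations [12] are constrained by a reference measure fixed in advance. A bound on the drift supplies no such measure. The sharing among dates in Lemma 3 is what lets us use their coupling here. Appendix B also uses Littlestone's halving idea [13].

## 5. Conclusion

We have given two upper bounds on the support bias under reactive drift, and a lower bound that holds against every technique. For $d\ge L$, they show that the term $\ln N$ of [1] can be reduced to the order $\min\{h,d+dVL\}$ and, in the worst case, no further.

Some questions remain. A factor $\ln(eL)$ separates the bounds when $d<L$. The upper bounds need a known bound on $V$, and we have not optimized their constants. Finally, the family of Theorem 3 is built for the purpose and is not closed under taking subsets, so particular pattern languages may allow a smaller bias.

## Appendix A. Proof of Theorem 3

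### A.1. A guess that reveals nothing

**Lemma 4.** *Let $\beta$ be a fair bit. Given $\beta$, let $Y$ be a finite list of independent bits with means $\frac12+(2\beta-1)\eta_i$, where $|\eta_i|\le\frac14$. One can draw from $(\beta,Y)$ a bit $\tau$ that is fair, is independent of $Y$, and satisfies $\mathbb P(\tau\ne\beta)\le2(\sum_i\eta_i^2)^{1/2}$.*

**Proof.** Given $Y$, couple $\beta$ optimally with a fair bit $\tau$. Then
$$\mathbb P(\tau\ne\beta)=\mathbb E\big|\mathbb P(\beta=1\mid Y)-\tfrac12\big|,$$
which is half the total variation distance between the two conditional laws of $Y$. Their Kullback–Leibler divergence is at most $\sum_i4\eta_i^2/(\frac14-\eta_i^2)\le22\sum_i\eta_i^2$. Apply Pinsker's inequality. □

In particular, $(Y,\tau)$ and $(Y,1-\tau)$ have the same law.

Fix $c_0=1/200$. Below, the list $(\eta_i)$ depends on a random *schedule*, which records the component of a mixture used at each step. We apply Lemma 4 given the schedule. We always arrange that $\mathbb E\sum_i\eta_i^2\le c_0^2/2$, so Jensen's inequality gives
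$$\mathbb P(\tau\ne\beta)\le1/100.\tag{3}$$

In both constructions, items have colors, and the candidates are the itemsets with exactly one item of each color. The *background* distribution gives mass $1/(2N)$ to each candidate and to the empty itemset, and the remaining mass to the full itemset. Under it, every candidate has support $1/2$. The domain consists of these itemsets and the transactions described below.

### A.2. No drift

This case is a form of Assouad's classical argument. Take $d$ colors with two items each, numbered 0 and 1. There are $2^d$ candidates, so the VC dimension is at most $d$. Draw hidden fair bits $\beta_1,\dots,\beta_d$, and put $\eta=(c_0/2)\sqrt{d/m}$.

Each step uses the background with probability $1/2$, and color $i$ with probability $1/(2d)$. In the latter case, the transaction contains all items of the other colors. It also contains item $\beta_i$ of color $i$ with probability $\frac12+\eta$ and, independently, item $1-\beta_i$ with probability $\frac12-\eta$.

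At the end, apply Lemma 4 to the bits drawn for each color. Let $T^*$ consist of the items $\tau_i$ in $\mathbb P_+$, and of the items $1-\tau_i$ in $\mathbb P_-$. The law of $(S,T^*)$ is the same in both streams.

By (3) and Markov's inequality, with probability at least $0.96$ at most a quarter of the $\tau_i$ differ from $\beta_i$. Each color contributes $\pm\eta/(2d)$ to $\bar\rho(T^*)-\frac12$. So items 1–3 of the theorem hold with
$$\varepsilon=\eta/4\ge c\sqrt{d/m}.\tag{4}$$

### A.3. Drift at many scales

Let $q\ge1$ be an integer such that
$$q+1\le d,\qquad16^qd(1+V)\le h,\qquad V(q+1)\ge1.\tag{5}$$
We prove items 1–3 with
$$\varepsilon\ge c\sqrt{dVq/m}.\tag{6}$$

**Parameters.** Put $k=\lfloor d/(q+1)\rfloor$, $K=\lceil V\rceil$ and $p=V/(2km)$. Let $n$ be the largest multiple of $2^{q+1}$ not exceeding $m/(2K)$. By (5), we have $m\ge16^qk(q+1)K$ and $V(q+1)\ge K$. Hence
$$n\ge\frac m{4K},\qquad kpn\le\frac14,\qquad n^2p\ge\frac{mV}{32kK^2}\ge\frac{16^q}{32}.\tag{7}$$

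**Blocks.** The window starts with $K$ epochs of $2n$ steps. Any remaining steps use the background. The first $n$ steps of an epoch are *active* and form a block of depth 0. The two halves of a block of depth $j<q-1$ are blocks of depth $j+1$. Each active step thus lies in $q$ blocks. The halves of a block of depth $j\le q-1$ have even length $\ell_j=n2^{-j-1}$.

**Items.** A *test* is a pair $(B,w)$, where $B$ is a block of some depth $j$ and $w\in\{0,1\}^j$. A *table* $\omega$ assigns a bit to each test. A *labeling* $a$ assigns a bit to each block.

Write $a[B]$ for the word of labels of the strict ancestors of $B$, and $a[s]$ for the word of labels of the $q$ blocks containing step $s$. Both are read from depth 0. Say that $a$ *obeys* $\omega$ at $B$ if $a(B)=\omega(B,a[B])$.

There are $k$ colors, and the items of color $i$ are all triples $(i,\omega,a)$. An epoch has $(4^q-1)/3$ tests and $2^q-1$ blocks, so $\log_2N\le kK4^q\le h$.

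**Transactions.** Take a color $i$, an active step $s$, a partial table $\omega'$ on the blocks that end before $s$, and a vector $z$ of bits indexed by $\{0,1\}^q$. The transaction $x(i,s,\omega',z)$ contains all items of the other colors. It contains $(i,\omega,a)$ if and only if

* $\omega$ extends $\omega'$,
* $a$ obeys $\omega$ at every block that ends before $s$, and
* $z(a[s])=1$.

**VC dimension.** A shattered set with at least two elements cannot contain a candidate, the empty itemset or the full itemset. Suppose it contains $r\ge1$ transactions of color $i$, and let $x=x(i,s,\omega',z)$ be one with the largest $s$.

Consider a candidate contained in $x$, with item $(i,\omega,a)$. A block containing a step $s'\le s$ either contains $s$ or ends before $s$. Going down from depth 0, we see that $a[s']$ is determined by $a[s]$ and $\omega'$. Whether $\omega$ extends a partial table of step $s'$ is determined by $\omega'$.

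So the candidates contained in $x$ leave at most $2^q$ traces on the $r$ transactions. Shattering requires $2^{r-1}$ traces, hence $r\le q+1$. The VC dimension is at most $k(q+1)\le d$.

**The two streams.** Draw a hidden fair bit $\beta_{i,B,w}$ for each color and each test. Each color has a table $\omega_i$, whose entries for $B$ are filled in when $B$ ends.

For each color $i$ and active step $s$, there is a component $(i,s)$. It has probability $p$ at the steps $t\in[s,s+n)$, and probability 0 otherwise. The background takes the remaining probability, which is at least $3/4$ by (7).

When it is used at step $t$, component $(i,s)$ emits $x(i,s,\omega',z)$, where $\omega'$ is the restriction of $\omega_i$ to the blocks that end before $s$. The coordinates of $z$ are fresh independent bits. They are fair, with the following exception.

Suppose that $s$ lies in the left half of a block $B$ of depth $j$, and that $t$ is the $u$-th step of its right half. There is at most one such block. Put
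$$\eta=\gamma_j\min\{u,\ell_j-u\},\qquad\gamma_j=\frac{c_0}{\sqrt p\,\ell_j^2}.$$
For each $w\in\{0,1\}^j$ and each bit $b$, extend the word $wb$ to length $q$ as follows: go down the deeper blocks $B'$ that contain $s$, appending each time the value of $\omega_i$ at $B'$ and the current word. These blocks have already ended. The coordinate of $z$ indexed by the resulting word has mean $\frac12+\eta$ if $b=\beta_{i,B,w}$, and $\frac12-\eta$ otherwise. Distinct words $wb$ give distinct coordinates.

By (7),
$$n\sum_{j<q}\gamma_j\le\frac{4c_0}{3}\cdot\frac{4^q}{n\sqrt p}\le1.\tag{8}$$
In particular, $\eta\le n\gamma_j/4\le1/4$.

When $B$ ends, let $Y_{i,B,w}$ list the bits drawn under this rule for color $i$, block $B$ and the words $w0,w1$. Lemma 4 gives a bit $\tau_{i,B,w}$. Set
$$\omega_i(B,w)=\tau_{i,B,w}\ \text{ in }\mathbb P_+,\qquad\omega_i(B,w)=1-\tau_{i,B,w}\ \text{ in }\mathbb P_-.$$
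Finally, let $a_i$ be the unique labeling that obeys $\omega_i$ at every block, and let $T^*=\{(i,\omega_i,a_i):i\le k\}$.

**Item 1.** At each step, at most $k$ components open or close, which moves mass at most $kp$.

At depth $j$, at most $k\ell_j$ components change their law. In each, $2^{j+1}$ coordinates change their mean by at most $\gamma_j$. This also covers the passage from one block to the next, because the bias is zero at the last step of a block. Since $\ell_j2^{j+1}=n$, inequality (8) gives
$$\|D_t-D_{t-1}\|\le kp\Big(1+n\sum_j\gamma_j\Big)\le2kp=V/m.$$

**Item 2.** The schedule can be drawn in advance, since the probabilities of the components are nonrandom. Given the schedule, the triples $(\beta,Y,\tau)$ for different $(i,B,w)$ can be drawn independently of each other and of a supply of fair bits. Indeed, the tables decide where a biased bit is placed in $z$, but do not affect its law.

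In both streams, $(S,T^*)$ is the same function of the schedule, the background draws, the fair bits, the lists $Y$ and the tables. By Lemma 4, these have the same joint law in both streams.

**Item 3.** Component $(i,s)$ emits a transaction containing $T^*$ exactly when $z(a_i[s])=1$. If $s$ is in the left half of $B$, then $a_i[s]$ is the extension of the word $a_i[B]\,a_i(B)$. A color $i$ and a block $B$ of depth $j$ therefore contribute
$$\pm\,p\ell_j\gamma_j\sum_{u=1}^{\ell_j}\min\{u,\ell_j-u\}=\pm\frac{c_0\sqrt p\,\ell_j}{4}$$
to $m(\bar\rho(T^*)-\frac12)$, and there is no other contribution.

Call $(i,B)$ *good* if $\tau=\beta$ at the index $(i,B,a_i[B])$. A good pair contributes positively in $\mathbb P_+$ and negatively in $\mathbb P_-$. The word $a_i[B]$ depends only on tests of strict ancestors of $B$. Given the schedule, it is thus independent of the triples of $B$, which all have the same law. By (3), each pair is good with probability at least $0.99$.

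An epoch has $2^j$ blocks of depth $j$, and $2^j\ell_j=n/2$. So the absolute values of the contributions add up to
$$G=c_0kKqn\sqrt p/8.$$
By Markov's inequality, with probability at least $0.96$ the pairs that are not good account for at most $G/4$. Item 3 then holds with
$$\varepsilon=\frac G{2m}\ge\frac{c_0}{64}\sqrt{\frac{kq^2V}{2m}}.$$
Since $kq\ge d/4$, this proves (6).

### A.4. Choice of $q$

Put $x=h/(d(1+V))$.

If $x\ge16$, take $q=\min\{d-1,\lfloor\log_{16}x\rfloor\}$, so that $q\ge c\min(d,L)$. When $V(q+1)\ge1$, conditions (5) hold and $Vq\ge1/2$, so (6) proves the theorem. Otherwise $dV\min(d,L)\le Cd$, and (4) suffices.

If $x<16$ and $h<32d$, then (4) again suffices.

If $x<16$ and $h\ge32d$, apply Section A.3 with $q=1$ and the smaller drift $V'=h/(16d)-1\ge1$. Since $dV'\ge h/32$, we get $\varepsilon\ge c\sqrt{h/m}$. □

## Appendix B. Proof of Theorem 2

We use further standard facts on VC classes [6,14]. The class $F$ has at most $(eM/d)^d$ traces on $M\ge d$ points. The sets $\{f\ne g\}$ with $f,g\in F$ form a class of VC dimension at most $Cd$. On $M$ i.i.d. points, the expected maximal deviation of their counts is at most $C\sqrt{dM}$. For any finite measure and $0<\alpha\le1$, some set of at most $Cd/\alpha^2$ points, called an *$\alpha$-net*, meets all of them that have relative measure greater than $\alpha$.

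As for Theorem 1, we may assume that the stream is deterministic, that $V>0$ and that $d(1+V)\le h$. We keep the epochs and layers of Section 3.2. The first layers are covered by (1). It remains to bound the cost of the others by $Cm\sqrt\Delta\,d\ln(eL)$.

**Levels.** Put $\alpha=L^{-4}$ and $\ell_j=2^j\lceil a_0/\alpha\rceil$. Within an epoch, define
$$b_j(t)=\ell_j\max\{\lfloor t/\ell_j\rfloor-1,0\},\qquad A_j(t)=\bigcup_{b\ge2:\ b_{j+1}(t)<b\le b_j(t)}E_b.$$
The region $A_j(t)$ has measure at most $2\Delta\ell_j$. It depends on $t$ only through $\lfloor t/\ell_j\rfloor$, and it involves only layers with $b\le t-\ell_j$. It is empty unless $t\ge2\ell_j$. So only $J\le3L$ levels occur.

The pairs with $b>b_0(t)$ have age at most $2\ell_0\le4L^4a_0$. By Lemma 3, they cost at most $C\sqrt{mdV\ln(eL)}$.

**Rounding.** Choose an $\alpha$-net in each region $A$, as soon as $A$ is known. Let $\pi_Af\in F$ be a fixed representative of the trace of $f$ on this net. Then $f$ and $\pi_Af$ differ on at most a fraction $\alpha$ of $A$.

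Consider a period of at most $\ell_j$ steps on which $\lfloor t/\ell_j\rfloor$ is constant, with region $A$. Put $\sigma^2=2\Delta\ell_j^2$, and note that $\sigma^2\ge d/\alpha^2$. Repeat the proof of Lemma 2 with $w_t=\mathbf 1_A$, for the differences $f-\pi_Af$.

Let $M$ be the number of Poisson points in $A$ that arrive by time 1. Let $M'$ be the largest number of these on which some $f$ differs from $\pi_Af$. Then
$$\mathbb EM\le2\sigma^2,\qquad\mathbb EM'\le2\alpha\sigma^2+C\sigma\sqrt d\le C\alpha\sigma^2.$$
Dudley's bound at radius $\sqrt{M'}$ is at most $C\sqrt d\,(MM')^{1/4}$. So replacing $f$ by $\pi_Af$ costs at most $C\alpha^{1/4}\sigma\sqrt d\le C\ell_j\sqrt{d\Delta}/L$ on this period. Each level has at most $n/\ell_j$ periods with a nonempty region. Rounding therefore costs at most $Cn\sqrt{d\Delta}$ per epoch.

**Halving.** At step $t$, associate with $f$ the word $(\pi_{A_j(t)}f)_j$, read from the highest level down. Identify a word with the function that equals its letter of level $j$ on $A_j(t)$, for each $j$, and vanishes elsewhere. On any union of at most $2J$ nets, $F$ has at most $e^H$ traces, where $H=Cd\ln(eL)$. In particular, there are at most $e^H$ words.

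*Complete* a prefix by repeatedly appending the letter compatible with the most words, breaking ties by a fixed rule. Start from the completion $g_t$ of the empty prefix. At the first level $j$ where the current word disagrees with the word of $f$, replace it by the completion of the prefix of $f$ through level $j$. Let $g_{t,j}(f)$ be the new function minus the old one. Repeat until the word of $f$ is reached, and put $g_{t,j}(f)=0$ at all other levels.

Each replacement at least halves the number of compatible words. The rounded function is thus $g_t+\sum_jg_{t,j}(f)$, where:

* at most $2H$ of the $g_{t,j}(f)$ are nonzero;
* $|g_{t,j}(f)|\le1$, and it vanishes outside the levels $i\le j$, whose total measure is at most $4\Delta\ell_j$;
* $g_{t,j}(f)$ is known before step $t$, and depends on $f$ only through its letters of level at least $j$.

The martingale $\sum_t\xi_t(g_t)$ does not depend on $f$. It costs at most $\sqrt n$ per epoch, which is absorbed in (1).

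**Sharing among dates.** Share $g_{t,j}$ equally among the $\ell_j$ dates $s\in(t-\ell_j,t]$. These lie in the epoch whenever $g_{t,j}\neq0$. Put
$$\varphi_{s,t}(f)=\sum_{j:\ t-\ell_j<s\le t}\frac{g_{t,j}(f)}{\ell_j},\qquad Z_s(f)=\sum_t\xi_t(\varphi_{s,t}(f)),\qquad v_s(f)=\sum_t\int\varphi_{s,t}(f)^2\,d\lambda.$$
The term of level $j$ in $\varphi_{s,t}$ has $L^2$ norm at most $2\sqrt{\Delta/\ell_j}$. These bounds decrease geometrically, so $\int\varphi_{s,t}^2\,d\lambda\le C\sum\Delta/\ell_j$, where the sum runs over its nonzero terms. Summing over $s$ and $t$ gives, for every $f$,
$$\sum_sv_s(f)\le C\Delta Hn.\tag{9}$$

The quantities $Z_s(f)$ and $v_s(f)$ depend on $f$ only through its traces on the nets of the regions $A_i(t)$ with $s\le t<s+\ell_i$. There are at most two such regions per level, and all are known before step $s$. Given the draws before $s$, the family $F$ therefore splits into at most $e^H$ classes on which $Z_s$ and $v_s$ are constant.

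Take $\kappa=1/(4\sqrt\Delta)$. Since $|\varphi_{s,t}|\le2/\ell_0\le2\sqrt\Delta$, we have $|\kappa\xi_t(\varphi_{s,t})|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that $\exp(\pm\kappa Z_s(f)-\kappa^2v_s(f))$ has conditional expectation at most 1. Summing over classes and signs, and using Jensen's inequality, we get
$$\mathbb E\max_f\big(|Z_s(f)|-\kappa v_s(f)\big)\le(H+1)/\kappa.$$
With (9), the cost of $\sum_sZ_s$ is at most $n(H+1)/\kappa+C\kappa\Delta Hn\le CnH\sqrt\Delta$ per epoch. The epochs have total length at most $3m$, which gives the required bound. □
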